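# Robust Models Can Be Made Low-Curvature Everywhere

Claude

*Autonomous unpublished manuscript*

## Abstract

Normalized curvature, the Hessian norm divided by the gradient norm plus a small constant $\varepsilon$, controls the relative stability of a model's gradients. Srinivas, Matoba, Lakkaraju and Fleuret proposed keeping it small at every input through a layerwise bound. That bound is incorrect, and standard smoothing guarantees only order $1/\varepsilon$. How small can the global curvature of an accurate model be?

We answer this question for $\ell_\infty$-robust models. Every function on $\mathbb R^d$ that is 1-Lipschitz in $\ell_\infty$ is uniformly within $\delta$ of a smooth function with normalized curvature $O(\delta^{-1}\log(1/\varepsilon))$ everywhere, independently of $d$. When curvature is itself measured in $\ell_\infty$, the bound is $O(\delta^{-1}\log(d/\varepsilon))$. Both rates are optimal. The proof also gives a sharp Lasry–Lions theorem for the $\ell_\infty$ norm, with logarithmic dependence on dimension and no convexity assumption.

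We then give an architecture with a valid data-free bound on normalized curvature that depends on neither depth nor width. It simulates any softplus network at twice the width, and it is a universal approximator at the optimal $\ell_\infty$ rate.

## 1 Introduction

A model can have robust predictions and fragile gradients. Small input perturbations can change gradient explanations drastically [2], and curvature is responsible [3]. Srinivas et al. [1] argued that a model should be no more non-linear than its task requires. They introduced *normalized curvature* to measure this non-linearity, and designed low-curvature neural networks (LCNNs) to control it at all inputs, including those far from the training data.

This program raises two questions. How much normalized curvature does a task require? And can an architecture certify that amount from its weights alone?

The obstacle to both is cancellation. The gradients of two neurons can cancel while their Hessians add, so the ratio can be of order $1/\varepsilon$ even when every layer is nearly linear. Cancellation invalidates the layerwise bound of [1], and it also defeats smoothing by convolution.

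We show that cancellation can be removed at logarithmic cost. We write the model as a monotone function of two copies of the input, one of them negated. We smooth this function using convexity in exponential coordinates. Finally, we let the two copies of each feature take turns moving, so that their contributions to the gradient almost never compete.

Our contributions are as follows.

1. In §3.2 we prove that every $\ell_\infty$-Lipschitz function has a uniform approximation with logarithmic normalized curvature at every input (Theorem 1).
2. In §3.3 we extend the $O(\log d)$ smoothing of the maximum function to all $\ell_\infty$-Lipschitz functions.
3. In §3.4–3.6 we introduce an alternating input layer and a pooling unit. They give a universal architecture with a depth- and width-free curvature certificate (Theorem 2).
4. In §4 we show that any multi-class classifier can be given low-curvature losses while keeping its robust predictions.
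5. In §5 we prove matching lower bounds.

## 2 Related Work

**Curvature of Neural Networks:** Moosavi-Dezfooli et al. [4] linked curvature to adversarial robustness. Singla and Feizi [5] and Entesari et al. [6] gave layerwise bounds on the unnormalized Hessian. At a critical point, such bounds control normalized curvature only after division by $\varepsilon$. Bungert et al. [7] studied the regularity of optimal robust decision boundaries. In optimization, bounded normalized curvature is the $(L_0,L_1)$-smoothness assumption [8], which also has coordinatewise variants [9]. We know of no earlier sharp approximation theorem for this class.

**Smoothing Lipschitz Functions:** Lasry and Lions [10] smooth Lipschitz functions on Hilbert space by an inf-convolution followed by a sup-convolution. Non-quadratic kernels have been used in Banach spaces [11] and for Hamilton–Jacobi equations [12]. Our Lemma 1 follows this scheme with one-sided exponential kernels.

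In $\ell_\infty$, *convex* Lipschitz functions have $\delta$-approximations with Hessian norm $O(\log(d)/\delta)$ [13, 14]. Dimension dependence is unavoidable [15], and the logarithm is sharp for the maximum function [16, 17]. Without convexity, Gaussian convolution gives order $\sqrt{d\log d}/\delta$. We are not aware of an earlier logarithmic bound.

**Monotone Constructions:** We borrow several devices. Monotone min–max networks are due to Sill [18]. Doubling a network to make it monotone underlies interval bound propagation [19], and our monotone extension is a variant of McShane's formula [20]. Shifted staircases appear in Kolmogorov's superposition theorem [21]. The two concavity properties of our pooling unit are those of effective resistance and conductance [22], and the duality between them is that of extremal length [23].

## 3 Building Globally Low-Curvature Models

A *model* is a function $f:\mathbb R^d\to\mathbb R$ with locally Lipschitz gradient, such as a logit or a loss. Bounds on its Hessian are understood almost everywhere, and hence everywhere when $f$ is smooth. Unless stated otherwise, *Lipschitz* means 1-Lipschitz for $\|\cdot\|_\infty$. *Monotone* means nondecreasing in each coordinate. Scalar functions act on vectors coordinatewise.

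### 3.1 Measuring Curvature Feature by Feature

Fix $0<\varepsilon\le 1/2$. The normalized curvature of [1] and its $\ell_\infty$ counterpart are

$$
\mathcal C_{f,2}(x)=\frac{\|\nabla^2f(x)\|_{2\to2}}{\|\nabla f(x)\|_2+\varepsilon},
\qquad
\mathcal C_{f,\infty}(x)=\frac{\|\nabla^2f(x)\|_{\infty\to1}}{\|\nabla f(x)\|_1+\varepsilon}.
$$

Theorem 1 of [1] bounds $\mathcal C_{f,2}$ by a sum of layer curvatures, weighted by widths and slopes. To see that this fails, take the centered softplus $s_0(z;\beta)=\beta^{-1}\log((1+e^{\beta z})/2)$ and the network

$$
f(x)=\tfrac1{\sqrt2}\left[s_0(x/\sqrt2;\beta)+s_0(-x/\sqrt2;\beta)\right].
$$

Both weight matrices have spectral norm one, so the claimed bound is at most $2\beta$. But $f'(0)=0$ and $f''(0)=\beta/(4\sqrt2)$. Hence $\mathcal C_{f,2}(0)=\beta/(4\sqrt2\,\varepsilon)$, which exceeds $2\beta$ once $\varepsilon\le1/12$.

Smoothing with random noise has the same defect. Convolving the Lipschitz function $2\delta\cos(x_1/2\delta)$ with a probability measure gives a sinusoid of the same frequency. If the uniform error is at most $\delta$, its amplitude is at least $\delta$. Its curvature at a crest is then at least $1/(4\delta\varepsilon)$.

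We work with a stronger property that tracks each feature separately.

**Definition 1.** A model $f$ is *$(\kappa,\eta)$-regular* if, for all directions $\xi$,

$$
|\xi^\top\nabla^2f(x)\,\xi|\le\kappa\sum_i\big(|\partial_if(x)|+\eta\big)\xi_i^2. \tag{1}
$$

If $-D\preceq H\preceq D$, polarization gives $|\zeta^\top H\xi|\le\frac12(\zeta^\top D\zeta+\xi^\top D\xi)$. A $(\kappa,\eta)$-regular model therefore satisfies

$$
\mathcal C_{f,2}\le\kappa\ \text{ if }\eta\le\varepsilon,
\qquad
\mathcal C_{f,\infty}\le\kappa\ \text{ if }\eta\le\varepsilon/d. \tag{2}
$$

### 3.2 The Optimal Global Bound on Curvature

For $q\in\{2,\infty\}$, define the curvature required by the hardest Lipschitz target:

$$
\kappa_q^*(d,\delta,\varepsilon)=\sup_{g\text{ Lipschitz}}\ \inf_{f:\ \sup|f-g|\le\delta}\ \operatorname*{ess\,sup}_{x\in\mathbb R^d}\mathcal C_{f,q}(x).
$$

**Theorem 1.** *Let $g:\mathbb R^d\to\mathbb R$ be Lipschitz, $\delta>0$ and $0<\eta\le1$. There is a smooth $f$, with $|f-g|\le\delta$ and $\|\nabla f\|_1\le4$ everywhere, that is $(\kappa,\eta)$-regular for*

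$$
\kappa=\frac{32}{\delta}\log\frac{32}{\eta}.
$$

*Moreover, with absolute implied constants,*

$$
\kappa_2^*=\Theta\!\left(\frac{\log(1/\varepsilon)}{\delta}\right),
\qquad
\kappa_\infty^*=\Theta\!\left(\frac{\log(d/\varepsilon)}{\delta}\right).
$$

The construction is given in Appendix A, and the lower bounds in §5.1. The next two subsections describe its components.

### 3.3 Smoothing Monotone Functions

Every Lipschitz $g$ is the restriction of a monotone Lipschitz function of $2d$ variables. Define

$$
G(u,v)=\inf_{z\in\mathbb R^d}\Big\{g(z)+\max_i\max(u_i-z_i,\ v_i+z_i)\Big\}. \tag{3}
$$

Then $G(x,-x)=\inf_z\{g(z)+\|x-z\|_\infty\}=g(x)$. Each function inside the infimum is monotone and Lipschitz, so $G$ is finite everywhere and has both properties.

For monotone functions the absolute values on the right of (1) disappear. Regularity becomes a pair of linear inequalities, which express concavity in the variables $e^{\beta y}$ and convexity in the variables $e^{-\beta y}$. These can be enforced together.

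**Lemma 1.** *Let $G:\mathbb R^n\to\mathbb R$ be monotone and Lipschitz, and let $\beta,\eta>0$. There is a smooth, monotone, Lipschitz, $(\beta,\eta)$-regular $F$ with*

$$
|F-G|\le\frac3\beta\log\Big(1+\frac1\eta\Big).
$$

This already settles the corresponding question for the unnormalized Hessian.

**Corollary 1.** *Every Lipschitz $g:\mathbb R^d\to\mathbb R$ is uniformly within $\delta$ of a smooth Lipschitz $f$ with $\|\nabla^2f\|_{\infty\to1}\le6\log(2d+1)/\delta$.*

*Proof.* Apply Lemma 1 to (3) with $\eta=1/(2d)$ and $\beta=3\log(2d+1)/\delta$. Polarization gives $\|\nabla^2F\|_{\infty\to1}\le\beta(1+2d\eta)=2\beta$. Take $f(x)=F(x,-x)$. ∎

Proposition 3 below, with $\varepsilon=1/2$, shows that this order is optimal.

### 3.4 Alternating Staircases: An Input Layer that Prevents Cancellation

Substituting $(x,-x)$ into $F$ reintroduces cancellation, because the two copies of each feature move at the same time. We replace them by staircases that move at different times. We define the layer for $m\ge2$ copies, since §4.2 needs more than two.

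Fix a resolution $\rho>0$ and put $h=\rho/m$. For $k=1,\dots,m$, let

$$
I_k=\bigcup_{j\in\mathbb Z}\big[(2k+2mj)h,\ (2k+2mj+1)h\big].
$$

These sets are at distance at least $h$ from each other. Let $\tau_k$ be the continuous function that has slope $2m$ on $I_k$, has slope zero elsewhere, and fixes the midpoints of the intervals of $I_k$. The *alternating layer* consists of the functions

$$
t_k(z)=\mathbb E\,\tau_k(z+Z),\qquad \Pr(Z\le s)=\frac1{1+e^{-\lambda s}}.
$$

Each smoothed step is a difference of two softplus units. Since $|\tau_k(z)-z|\le\rho$ and $\mathbb EZ=0$, we have

$$
|t_k(z)-z|\le\rho. \tag{4}
$$

**Lemma 2.** *Let $\Lambda\ge1$, $0<\eta\le1$ and $\lambda=\frac{2m}{\rho}\log\frac{16m\Lambda}{\eta}$. Suppose $F:\mathbb R^{md}\to\mathbb R$ is smooth and $(\beta,\frac{\eta}{4m})$-regular, with $\|\nabla F\|_1\le\Lambda$. Then*

$$
f(x)=F\big(t_1(x),\dots,t_m(x)\big)
$$

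*is $(2m\beta+\lambda,\ \eta)$-regular, and $\|\nabla f\|_1\le2m\Lambda$.*

### 3.5 Min-Norm Pooling

Lemma 1 optimizes over all of $\mathbb R^n$. For finite networks we need an explicit replacement. Given prototypes $v_1,\dots,v_N\in\mathbb R^n$, consider

$$
M(y)=\min_a\max_i\,(y_i-v_{ai}).
$$

Softening the outer minimum by log-sum-exp can cost $\log(N)/\beta$, and $N$ may be exponential in $n$. We instead use *min-norm pooling*,

$$
P(y)=\frac1\beta\log\ \min_{\alpha\in\Delta_N}\Big\|\sum_a\alpha_a\,e^{\beta(y-v_a)/2}\Big\|_2^2, \tag{5}
$$

where $\Delta_N$ is the probability simplex. Evaluating $P$ is a convex quadratic program in $N$ variables. For $N=1$ it is the usual log-sum-exp.

Call $F$ *$\beta$-soft* if it is monotone and Lipschitz, $e^{\beta F(y)}$ is a concave function of $e^{\beta y}$, and $e^{-\beta F(y)}$ is a concave function of $e^{-\beta y}$.

**Lemma 3.** *The function $P$ is $\beta$-soft, and $|P-M|\le\log(n)/\beta$ for every $N$.*

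### 3.6 Certifying Curvature

Let $F:\mathbb R^{2d}\to\mathbb R$ be computed by any finite acyclic network of the following units:

- affine maps $y\mapsto w^\top y+b$ with $w\ge0$ and $\|w\|_1\le1$;
- activations $s_0(y;\beta')$ and $-s_0(-y;\beta')$ with $0<\beta'\le\beta$;
- min-norm pooling with parameter $\beta$.

An *alternating network* with parameters $(\beta,\rho,\eta)$ is the model $f(x)=F(t_1(x),-t_2(x))$. Here $0<\eta\le1$, and the input layer uses $m=2$ and $\lambda=\frac4\rho\log\frac{32}\eta$.

**Theorem 2.**

*(a) Certificate. Every alternating network, of any depth and width, is $(\kappa,\eta)$-regular with*

$$
\kappa=4\beta+\frac4\rho\log\frac{32}{\eta}.
$$

*(b) Simulation. Let $g$ be a feedforward centered-softplus network with activation parameters at most $\beta$ and weight rows of $\ell_1$ norm at most one. The weights may have either sign. There is an alternating network with $|f-g|\le\rho$ in which $F$ has the depth of $g$ and twice its width.*

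*(c) Universality. Let $g$ be Lipschitz and let $S\subset\mathbb R^d$ be finite and nonempty. There is an alternating network, consisting of the input layer and one pooling unit with $|S|$ prototypes, such that*

$$
\kappa=\frac4\rho\log\frac{64d}{\eta},
\qquad
|f(x)-g(x)|\le2\rho+2\operatorname{dist}_\infty(x,S).
$$

In (c), take $\eta=\varepsilon/d$, $\rho=\delta/4$, and let $S$ be a $\rho$-net of a compact domain. The error on that domain is at most $\delta$, and the certified curvature is $O(\delta^{-1}\log(d/\varepsilon))$. This is the optimal $\ell_\infty$ rate of Theorem 1. If $S$ is a training set, the certificate does not depend on its size.

The normalization in (b) is a matter of scale. Since $s_0(az;\beta)=a\,s_0(z;a\beta)$ for $a>0$, a network with weights $W_j$ and activation parameters $\beta_i$ is a multiple of a normalized one with

$$
\beta=\max_i\ \beta_i\prod_{j\le i}\|W_j\|_{\infty\to\infty}.
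$$

Multiplying back rescales the approximation error and $\eta$, and leaves $\kappa$ unchanged. Compared with the expression proposed in [1], the widths disappear and the sum over layers becomes a maximum.

## 4 Why Control Curvature Globally?

### 4.1 Gradients are Stable at Every Input

The following is the $\varepsilon$-regularized form of the stability estimates in [1]. We include it because the lower bounds use it. Write $q'$ for the exponent dual to $q$.

**Proposition 1.** *Suppose $\mathcal C_{f,q}\le\kappa$. For all $x$ and $\xi$, with $t=\|\xi\|_q$ and $A=\|\nabla f(x)\|_{q'}+\varepsilon$,*

$$
\|\nabla f(x+\xi)-\nabla f(x)\|_{q'}\le(e^{\kappa t}-1)A,
$$

$$
|f(x+\xi)-f(x)-\nabla f(x)^\top\xi|\le\tfrac t2(e^{\kappa t}-1)A. \tag{6}
$$

Apply this to the models of Theorem 1 with $\eta=\varepsilon/d$. An adversary may move *every* feature by a small constant times $\delta/\log(d/\varepsilon)$, and the gradient will change by at most $(\|\nabla f(x)\|_1+\varepsilon)/10$ in $\ell_1$ norm. This holds at every $x$.

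### 4.2 Robust Predictions Can Be Kept

The curvature studied in [1] is that of a multi-class loss. Our construction handles the losses of all labels at once. Encode $K\ge2$ labels as elements of $\{\pm1\}^B$, where $B=\lceil\log_2K\rceil$, adding unused labels if necessary.

**Proposition 2.** *Let $c:\mathbb R^d\to\{\pm1\}^B$ be any classifier, $0<r\le1$ and $0<\eta\le1/2$. There are smooth class probabilities $\pi_y(x)$ with the following properties.*

1. *If $c$ is constant on the $\ell_\infty$ ball of radius $r$ around $x$, then $-\log\pi_{c(x)}(x)\le\eta$. In particular, $\pi$ predicts $c(x)$.*
2. *Every loss $-\log\pi_y$ is $(\kappa,\eta)$-regular, with $\kappa=O\big(\frac Br\log\frac B{r\eta}\big)$.*

Consequently, on every data distribution and for every $R\ge r$, the robust accuracy of $\pi$ at radius $R-r$ is at least that of $c$ at radius $R$.

## 5 Can Curvature Be Any Lower?

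### 5.1 Both Logarithms are Necessary

A single target gives both lower bounds in Theorem 1.

**Proposition 3.** *Let $f$ be a model with $|f(x)-\|x\|_\infty|\le\delta$ for all $x$, and suppose $\mathcal C_{f,q}\le\kappa$, where $q\in\{2,\infty\}$. Then*

$$
\kappa\ge\frac{\log(1+1/\varepsilon)}{4\delta}.
$$

*If $q=\infty$ and $d\ge4$, then also $\kappa\ge\log(d)/(43\delta)$.*

### 5.2 Targets that are Only $\ell_2$-Lipschitz

Suppose $g$ is 1-Lipschitz in $\ell_2$. Apply Theorem 1 to $g/\sqrt d$ with accuracy $\delta/\sqrt d$ and $\eta=\varepsilon/\sqrt d$, and multiply back by $\sqrt d$. This gives a $\delta$-approximation with

$$
\mathcal C_{f,2}\le\frac{32\sqrt d}{\delta}\log\frac{32\sqrt d}{\varepsilon}. \tag{7}
$$

Our construction treats all coordinates alike, so $f$ is permutation-invariant whenever $g$ is. No method with this property can avoid the factor $\sqrt d$.

**Proposition 4.** *Let $4$ divide $d$. Let $g$ be the Euclidean distance to the set of vectors in $\{\pm1/\sqrt d\}^d$ whose coordinates sum to zero. If $f$ is a permutation-invariant model with $|f-g|\le1/10$ and $\mathcal C_{f,2}\le\kappa$, then*

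$$
\kappa\ge\frac{\sqrt d}{6}\log\Big(1+\frac{2}{3\varepsilon\sqrt d}\Big).
$$

For $\delta=1/10$ and $\varepsilon\le1/d$, this bound and (7) are both of order $\sqrt d\log(1/\varepsilon)$.

## 6 Discussion

For $\ell_\infty$-robust models, the goal set in [1] is attainable. Normalized curvature can be made logarithmic at every input without changing robust predictions, and a finite architecture can certify the optimal $\ell_\infty$ rate.

Several limitations remain. We approximate the values of the target and not its gradient, and the new gradient carries the periodic pattern of the input layer. Theorem 1 is an existence result, and uniform approximation in Theorem 2(c) may need exponentially many prototypes. The inexpensive conversion in Theorem 2(b) is only as good as the layerwise Lipschitz bound of the original network. Proposition 4 says nothing about models that break permutation symmetry. Finally, we have not trained alternating networks, so their empirical behaviour remains to be studied.

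## A Proof of Theorem 1

We first translate regularity into convexity, then prove Lemmas 1 and 2, and combine them in §A.4. A *mollification* is a convolution with a smooth, compactly supported, radially symmetric probability density.

### A.1 Convexity in exponential coordinates

**Lemma 4.** *Let $F$ be monotone and Lipschitz, $\beta>0$ and $\eta\ge0$. Suppose $\tilde F(y)=F(y)+\eta\sum_iy_i$ is a concave function of $e^{\beta y}$ and a convex function of $e^{-\beta y}$. Then every mollification of $F$ is monotone, Lipschitz and $(\beta,\eta)$-regular.*

*Proof.* Translating $F$ rescales each exponential variable by a positive factor and adds a constant to $\tilde F$. The hypotheses are therefore preserved by translation and by averaging, so we may assume $F$ is smooth.

Write $\tilde F(y)=H(\sigma)$ with $\sigma=e^{\beta y}$. The chain rule gives

$$
\nabla^2F=\beta^2\operatorname{diag}(\sigma)\,\nabla^2H\,\operatorname{diag}(\sigma)+\beta\operatorname{diag}(\nabla F+\eta\mathbf 1).
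$$

Concavity of $H$ yields $\nabla^2F\preceq\beta\operatorname{diag}(\nabla F+\eta\mathbf 1)$. The same identity with $-\beta$ in place of $\beta$, together with convexity, yields $\nabla^2F\succeq-\beta\operatorname{diag}(\nabla F+\eta\mathbf 1)$. Since $\nabla F\ge0$, these two inequalities are (1). ∎

### A.2 Proof of Lemma 1

For $a>0$, define the nonnegative kernels

$$
\phi_a(t)=\frac\eta a\,(e^{at}-1-at),\qquad \Phi_a(z)=\sum_{i=1}^n\phi_a(z_i).
$$

Take $a=\beta/2$ and set

$$
U(w)=\inf_z\{G(w-z)+\Phi_a(z)\},\qquad
V(y)=\sup_z\{U(y+z)-\Phi_{2a}(z)\}.
$$

*Approximation.* Put $r=a^{-1}\log(1+1/\eta)$. The concave function $t-\phi_a(t)$ is maximized at $t=r$, so its maximum is at most $r$. Given $z$, let $t=\max(0,z_1,\dots,z_n)$. Monotonicity and the Lipschitz property give

$$
G(w-z)\ge G(w-t\mathbf 1)\ge G(w)-t.
$$

Also $\Phi_a(z)\ge\phi_a(t)$. Hence $U\ge G-r$, while $z=0$ gives $U\le G$. As a finite-valued infimum of monotone Lipschitz functions, $U$ is monotone and Lipschitz.

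In the same way, $U(y+z)\le U(y)+t$ gives $U\le V\le U+r/2$. Thus $V$ is monotone and Lipschitz, and

$$
|V-G|\le r=\frac2\beta\log(1+1/\eta).
$$

*Convexity.* Substituting $v=w-z$, we get

$$
U(w)+\eta\sum_iw_i
=\inf_v\Big\{G(v)+\eta\sum_iv_i+\frac\eta a\sum_ie^{-av_i}e^{aw_i}\Big\}-\frac{n\eta}{a}.
$$

The right side is an infimum of affine functions of $s=e^{aw}$. It is therefore a concave function $H(s)$ on $(0,\infty)^n$. Now put $\sigma=e^{2ay}=e^{\beta y}$ and substitute $w=y+z$ in the definition of $V$:

$$
V(y)+\eta\sum_iy_i
=\sup_{s>0}\Big\{H(s)-\frac{\eta}{2a}\sum_i\frac{s_i^2}{\sigma_i}\Big\}+\frac{n\eta}{2a}. \tag{8}
$$

The function $s_i^2/\sigma_i$ is jointly convex for $\sigma_i>0$. The expression in braces is thus jointly concave in $(s,\sigma)$, and its supremum over $s$ is concave in $\sigma=e^{\beta y}$. For fixed $s$, the same expression is affine in $(1/\sigma_i)_i=e^{-\beta y}$, so its supremum is convex in $e^{-\beta y}$.

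Lemma 4 now applies to $V$. Let $F$ be a mollification of $V$ whose kernel is supported within distance $r/2$ of the origin. Then $|F-G|\le3r/2$, as required. ∎

### A.3 Proof of Lemma 2

We have $t_k'(z)=2m\Pr(z+Z\in I_k)$. The sets $I_k$ are disjoint, and the logistic density $\ell$ satisfies $|\ell'|\le\lambda\ell$. Therefore

$$
t_k'\ge0,\qquad\sum_kt_k'\le2m,\qquad|t_k''|\le\lambda t_k'. \tag{9}
$$

Every $z$ is at distance at least $h/2$ from all but at most one of the sets $I_k$. So, for all but at most one index $k$,

$$
t_k'(z)\le2m\Pr(|Z|\ge h/2)\le4me^{-\lambda h/2}=\frac{\eta}{4\Lambda}. \tag{10}
$$

Fix $x$. Let $p_{ki}$ be the partial derivative of $F$ in coordinate $i$ of block $k$, evaluated at $(t_1(x),\dots,t_m(x))$. Then $\partial_if=\sum_kp_{ki}t_k'(x_i)$, and (9) gives $\|\nabla f\|_1\le2m\Lambda$.

Put $S_i=\sum_k|p_{ki}|\,t_k'(x_i)$. By (10), after one term is removed from this sum, the remaining terms total at most $\eta/4$. The triangle inequality gives

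$$
S_i\le|\partial_if|+\eta/2. \tag{11}
$$

For a direction $\xi$, let $\zeta_{ki}=t_k'(x_i)\xi_i$. Then

$$
\xi^\top\nabla^2f\,\xi=\zeta^\top\nabla^2F\,\zeta+\sum_{k,i}p_{ki}\,t_k''(x_i)\,\xi_i^2.
$$

By regularity of $F$ and (9), the first term has absolute value at most

$$
\beta\sum_{k,i}\Big(|p_{ki}|+\frac\eta{4m}\Big)t_k'(x_i)^2\xi_i^2
\le2m\beta\sum_i\Big(S_i+\frac\eta2\Big)\xi_i^2.
$$

The second has absolute value at most $\lambda\sum_iS_i\xi_i^2$. Adding the two bounds and using (11) proves the lemma. ∎

### A.4 Combining the two steps

Let $G$ be given by (3), and put $L=\log(32/\eta)$. Apply Lemma 1 with $\beta=6L/\delta$ and with $\eta/8$ in place of $\eta$. Since $1+8/\eta\le32/\eta$, the resulting $F$ satisfies $|F-G|\le\delta/2$.

Negating coordinates preserves regularity. We may therefore apply Lemma 2 to $(u,v)\mapsto F(u,-v)$ with $m=2$, $\Lambda=1$ and $\rho=\delta/2$, so that $\lambda=8L/\delta$. The model

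$$
f(x)=F(t_1(x),-t_2(x))
$$

is smooth, has $\|\nabla f\|_1\le4$, and is $(32L/\delta,\eta)$-regular. By (4),

$$
|f(x)-g(x)|\le\rho+|F(x,-x)-G(x,-x)|\le\delta.
$$

Each step commutes with permutations of the input coordinates, as used in §5.2.

Taking $\eta=\varepsilon$ and $\eta=\varepsilon/d$ in (2) gives the upper bounds on $\kappa_2^*$ and $\kappa_\infty^*$. Proposition 3, proved in Appendix D, gives the lower bounds. For $d<4$ its first inequality suffices, because $\varepsilon\le1/2$. ∎

## B Proof of Theorem 2

### B.1 Proof of Lemma 3

Let $K$ be the convex hull of the positive vectors $e^{-\beta v_a/2}$. With $\sigma=e^{\beta y}$,

$$
e^{\beta P(y)}=Q(\sigma):=\min_{w\in K}\sum_i\sigma_iw_i^2.
$$

The function $Q$ is positive, nondecreasing, concave and homogeneous of degree one. Thus $P$ is monotone and $P(y+t\mathbf 1)=P(y)+t$. These two facts imply that $P$ is Lipschitz.

For the second concavity property, we claim that

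$$
\frac1{Q(\sigma)}=\min\Big\{\sum_i\frac{s_i^2}{\sigma_i}:\ s^\top w\ge1\text{ for all }w\in K\Big\}. \tag{12}
$$

Let $w^*$ attain $Q(\sigma)$. For feasible $s$, Cauchy–Schwarz gives $1\le(s^\top w^*)^2\le Q(\sigma)\sum_is_i^2/\sigma_i$. Conversely, first-order optimality gives $\sum_i\sigma_iw_i^*w_i\ge Q(\sigma)$ for all $w\in K$. So $s_i=\sigma_iw_i^*/Q(\sigma)$ is feasible, and it attains $1/Q(\sigma)$.

The feasible set in (12) does not depend on $\sigma$. Hence $e^{-\beta P}$ is a minimum of linear functions of $e^{-\beta y}$, and is concave in those variables.

For the error bound, put $z_a=e^{\beta(y-v_a)/2}$, so that $\min_a\|z_a\|_\infty=e^{\beta M(y)/2}$. These vectors are positive, so every convex combination satisfies

$$
\Big\|\sum_a\alpha_az_a\Big\|_2\ge\frac1{\sqrt n}\sum_a\alpha_a\|z_a\|_1\ge\frac{e^{\beta M(y)/2}}{\sqrt n}.
$$

Some single $z_a$ has Euclidean norm at most $\sqrt n\,e^{\beta M(y)/2}$. Substituting both bounds into (5) finishes the proof. ∎

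### B.2 The certificate

A composition of $\beta$-soft functions is $\beta$-soft. Indeed, for either sign, $e^{\pm\beta F}$ is a concave *nondecreasing* function of $e^{\pm\beta y}$, and such functions are closed under composition. Monotonicity and the Lipschitz property are also preserved. This is why depth does not enter the bound.

Every allowed unit is monotone and Lipschitz. We check the two concavity conditions.

- For an affine unit, the transformed functions are positive multiples of $\prod_i\sigma_i^{w_i}$. These are concave because $w\ge0$ and $\sum_iw_i\le1$.
- For $s_0(\cdot;\beta')$, they are the power means $((1+\sigma^p)/2)^{1/p}$ with $p=\pm\beta'/\beta$. Power means are concave for $p\le1$. The reflected activation exchanges the two functions.
- For pooling, use Lemma 3.

Thus $F$ is $\beta$-soft. The logarithm of a positive concave function is concave, so $F$ is concave in $e^{\beta y}$ and convex in $e^{-\beta y}$. By Lemma 4, $F$ is a uniform limit of smooth, Lipschitz, $(\beta,0)$-regular functions $F_j$. By Lemma 2, the models $f_j(x)=F_j(t_1(x),-t_2(x))$ are $(4\beta+\lambda,\eta)$-regular and satisfy $\|\nabla f_j\|_1\le4$.

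Their Hessians are therefore uniformly bounded. Since $f_j\to f$ uniformly, Arzelà–Ascoli shows that $f$ has a Lipschitz gradient and that $\nabla f_j\to\nabla f$ locally uniformly. The Hessians converge weak-* in $L^\infty$. For each fixed $\xi$, inequality (1) thus passes to the limit almost everywhere. Taking a countable dense set of directions proves (a).

### B.3 Simulation and universality

For (b), write each weight matrix as $W=W^+-W^-$, its entrywise positive and negative parts. Replace the layer $x\mapsto s_0(Wx+b)$ by

$$
(u,v)\mapsto\Big(s_0(W^+u+W^-v+b),\ -s_0\big(-(W^+v+W^-u-b)\big)\Big).
$$

This uses only allowed units, and sends $(x,-x)$ to $(s_0(Wx+b),-s_0(Wx+b))$. Replace the output $w^\top x+b$ by $(w^+)^\top u+(w^-)^\top v+b$. The resulting $F$ is Lipschitz and satisfies $F(x,-x)=g(x)$. By (4), $|f-g|\le\rho$.

For (c), use the prototypes $(z,-z)-g(z)\mathbf 1\in\mathbb R^{2d}$ for $z\in S$. Then

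$$
M(x,-x)=\min_{z\in S}\{g(z)+\|x-z\|_\infty\},
$$

which lies between $g(x)$ and $g(x)+2\operatorname{dist}_\infty(x,S)$. Take $F=P$ with $\beta=\log(2d)/\rho$. Lemma 3 and (4) each add an error of at most $\rho$. Part (a) gives the stated $\kappa$. ∎

## C Proofs of the Properties in §4

### C.1 Proof of Proposition 1

Fix $\xi$. By Fubini's theorem, for almost every $x$ the Hessian exists and obeys the curvature bound at almost every point of the segment from $x$ to $x+\xi$. For such $x$, let

$$
\varphi(s)=\|\nabla f(x+s\xi)-\nabla f(x)\|_{q'}+A.
$$

Then $\|\nabla f(x+s\xi)\|_{q'}+\varepsilon\le\varphi(s)$, and hence $\varphi(s)\le A+\kappa t\int_0^s\varphi$. Grönwall's inequality gives $\varphi(s)\le Ae^{\kappa ts}$. By continuity this holds for every $x$, and $s=1$ gives the first claim.

The left side of (6) is at most $tA\int_0^1(e^{\kappa ts}-1)\,ds$. By convexity, the integral is at most $(e^{\kappa t}-1)/2$. ∎

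### C.2 Proof of Proposition 2

For each bit $j$, define

$$
g_j(x)=c_j(x)\min\big\{r,\ \operatorname{dist}_\infty(x,\{z:c_j(z)\ne c_j(x)\})\big\},
$$

where the distance to the empty set is infinite. This function is Lipschitz. The inequality is immediate when $c_j(x)=c_j(x')$. Otherwise, the segment between $x$ and $x'$ contains a point $w$ in the closure of both classes, and

$$
|g_j(x)|+|g_j(x')|\le\|x-w\|_\infty+\|w-x'\|_\infty=\|x-x'\|_\infty.
$$

Set

$$
\gamma=\frac2r\log\frac B\eta>1,\qquad
\eta_0=\frac{\eta}{8B\gamma},\qquad
\beta=\frac{12}r\log\Big(1+\frac1{\eta_0}\Big).
$$

Apply Lemma 1 to the extension (3) of each $g_j$. This gives smooth Lipschitz functions $F_j$ that are $(\beta,\eta_0)$-regular and have error at most $r/4$. Use the alternating layer of Lemma 2 with $m=2B$, $\rho=r/4$ and $\Lambda=B\gamma$. Define

$$
f_j(x)=F_j(t_{2j-1}(x),-t_{2j}(x)),\qquad
\pi_y(x)=\prod_{j=1}^B\frac1{1+e^{-\gamma y_jf_j(x)}}.
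$$

These probabilities sum to one, and $|f_j-g_j|\le r/2$. If $c$ is constant on the ball of radius $r$ around $x$, then $c_j(x)f_j(x)\ge r/2$ for all $j$. The loss of $c(x)$ is then at most $Be^{-\gamma r/2}=\eta$. Since $e^{-\eta}>1/2$, the first claim follows.

For the second claim, fix $y$ and let $\psi_j(s)=\log(1+e^{-\gamma y_js})$. We have $|\psi_j'|\le\gamma$ and $|\psi_j''|\le\gamma|\psi_j'|$. Since $\|\nabla F_j\|_1\le1$, Cauchy–Schwarz gives

$$
(\nabla F_j^\top\xi)^2\le\sum_i|\partial_iF_j|\,\xi_i^2.
$$

The identity $\nabla^2(\psi_j\circ F_j)=\psi_j'\nabla^2F_j+\psi_j''\nabla F_j\nabla F_j^\top$ now shows that $\psi_j\circ F_j$ is $(\beta+\gamma,\gamma\eta_0)$-regular.

The summands of $\sum_j\psi_j(F_j(u_{2j-1},-u_{2j}))$ depend on disjoint variables. The sum is therefore $(\beta+\gamma,\frac{\eta}{4m})$-regular, and its gradient has $\ell_1$ norm at most $\Lambda$. Lemma 2 shows that $-\log\pi_y$ is $(\kappa,\eta)$-regular with

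$$
\kappa=4B(\beta+\gamma)+\frac{16B}{r}\log\frac{32B^2\gamma}{\eta}
=O\Big(\frac Br\log\frac B{r\eta}\Big).\qquad∎
$$

## D Proofs of the Lower Bounds

### D.1 Proof of Proposition 3

*Dependence on $\varepsilon$.* The function $f$ tends to infinity, so it has a minimizer $x$. There $\nabla f(x)=0$ and $f(x)\le f(0)\le\delta$. Move the first coordinate of $x$ away from zero by $4\delta$. The new point has $\ell_\infty$ norm at least $4\delta$, so $f$ is at least $3\delta$ there. In either norm, (6) gives

$$
2\delta\le2\delta\,(e^{4\kappa\delta}-1)\,\varepsilon,
$$

which rearranges to the first bound.

*Dependence on $d$.* Put

$$
\gamma=\frac{\log d}{16\delta},\qquad
\Psi(x)=\frac1\gamma\log\Big(\frac1d\sum_ie^{\gamma x_i}\Big).
$$

Since $\Psi(x)\le\|x\|_\infty$, the function $f-\Psi/2$ is at least $\|x\|_\infty/2-\delta$. Its value at the origin is at most $\delta$. It therefore has a minimizer $x$ with $\|x\|_\infty\le4\delta$.

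The probability vector $p=\nabla\Psi(x)$ satisfies

$$
p_i\le e^{8\gamma\delta}/d=d^{-1/2}\le1/2.
$$

Choose signs $\xi_i\in\{\pm1\}$ one at a time, each opposite to the running sum of $p_j\xi_j$. This gives $|p^\top\xi|\le1/2$, and hence

$$
\xi^\top\nabla^2\Psi(x)\,\xi=\gamma\big(1-(p^\top\xi)^2\big)\ge3\gamma/4.
$$

At the minimizer $\nabla f(x)=p/2$, so $\|\nabla f(x)\|_1+\varepsilon\le1$. Minimality and (6) give, as $t\downarrow0$,

$$
\frac{3\gamma}{16}t^2-o(t^2)\le f(x+t\xi)-f(x)-t\nabla f(x)^\top\xi\le\frac\kappa2t^2+o(t^2).
$$

Thus $\kappa\ge3\gamma/8\ge\log(d)/(43\delta)$. ∎

### D.2 Proof of Proposition 4

For $d/4\le k\le d/2$, let $E_k$ be the plane of vectors that are constant on the first $k$ coordinates and constant on the remaining ones. Let $x^k$ minimize $f$ on $E_k$, and put $m_k=f(x^k)$. The minimum exists because $f$ tends to infinity.

By permutation invariance, $\nabla f(x^k)$ lies in $E_k$. By minimality, it is orthogonal to $E_k$. Hence $\nabla f(x^k)=0$.

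*The critical values change substantially.* The plane $E_{d/2}$ contains a zero of $g$, so $m_{d/2}\le1/10$. Every zero of $g$ has at least $d/4$ entries of each sign among its last $3d/4$ coordinates. Its squared distance to $E_{d/4}$ is therefore at least $(d/4)(2/d)=1/2$. It follows that

$$
m_{d/4}-m_{d/2}\ge\frac1{\sqrt2}-\frac15>\frac12.
$$

*Each step raises them only slightly.* We have $f(x^k)\le f(0)\le1.1$, so $g(x^k)\le1.2$ and $\|x^k\|_2\le2.2$. By Cauchy–Schwarz, the two coordinate values of $x^k$ differ by at most

$$
2.2\sqrt{\frac1k+\frac1{d-k}}\le\frac6{\sqrt d}.
$$

For $k>d/4$, changing coordinate $k$ from the first value to the second gives a point of $E_{k-1}$. Applying (6) at the critical point $x^k$ yields

$$
m_{k-1}-m_k\le\frac{3\varepsilon}{\sqrt d}\big(e^{6\kappa/\sqrt d}-1\big).
$$

Summing over the $d/4$ steps gives $\frac12\le\frac34\varepsilon\sqrt d\,(e^{6\kappa/\sqrt d}-1)$, which rearranges to the claim. ∎
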